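# LOCALLY PERFECT ZERO–ONE MATRICES

Claude

*Autonomous unpublished manuscript*

Call a zero–one matrix *k-locally perfect* if any $k$ or fewer of its columns form a perfect matrix. Suppose that a matrix with $m$ rows and no zero column is $k$-locally perfect, where $k$ is a suitable fixed polynomial in $\log m$ and $1/\varepsilon$. We prove that its set packing problem then attains at least $1-\varepsilon$ times the linear programming bound, for every objective. Apart from the degree of the polynomial, this is best possible. The proof rests on a quantitative form of the strong perfect graph theorem: a graph with $n$ nodes, clique number $\omega$, no odd antihole and no odd hole of length at most $k$ can be made perfect by deleting a fraction $O(\omega^{16}\log^{22}n/k)$ of its nodes.

## 1. Introduction

Let $A$ be an $m\times n$ zero–one matrix without zero columns. We study the set packing problem

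$$\text{(P)}\qquad \max\{cx:\ Ax\le \mathbf 1,\ x\in\{0,1\}^n\}$$

and its relaxation (LP), in which $x\ge0$ replaces integrality. The matrix is *perfect* if the polytope of (LP) is integral. Padberg [11] showed that every imperfect matrix contains a forbidden set of columns of a very regular kind. Such a set may be huge and yet do little harm: an odd cycle of length $j$ costs only a fraction $1/j$ of the optimum. We ask whether many large forbidden submatrices can combine to produce a substantial gap between (P) and (LP).

They cannot. If the optimum of (P) is less than $1-\varepsilon$ times that of (LP), then there is a forbidden submatrix with only $O(\varepsilon^{-33}\log^{38}(m/\varepsilon))$ columns (Theorem 6.3 and Corollary 6.4). Nothing is assumed about the row sums, the column sums or the intersection graph.

The closest earlier result is that of Győri, Kostochka and Łuczak [9]: a graph without short odd cycles becomes bipartite when few nodes are deleted. This covers matrices with two ones in each row. Their method cuts the graph into pieces of small radius. It fails once triangles are present, because a piece of radius one may contain a long odd hole. The gap itself was studied, as the imperfection ratio, by Gerke and McDiarmid [8]. For other work on graphs close to perfection see [10, 14].

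Section 2 collects the graph theory that we use. In Sections 3 and 4 we show that all shortcuts of some long arc of a nearly shortest odd hole pass through a node set of a special form. This develops the "cleaning" idea of [3, 5]. There the hole is exactly shortest and certain configurations, such as pyramids, are excluded beforehand; we can assume neither. In Section 5 we cut all these arcs at once. Section 6 contains the main theorems.

## 2. Perfect graphs and parity

Paths are induced. A *hole* is an induced cycle of length at least four, and an *arc* is a segment of a hole or a path. *Antipaths*, *antiholes*, *anticonnected* sets and *anticomponents* are paths, holes, connected sets and components of the complement. A graph is *Berge* if it has no odd hole and no odd antihole.

Two node sets *touch* if they meet or are joined by an edge; otherwise they are *anticomplete*. A node is *$Y$-complete* if it is adjacent to every node of $Y$, and an edge is $Y$-complete if both its ends are. We write $\log x$ for $\max(1,\log_2x)$. All implied constants are absolute.

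**Theorem 2.1** [6, 11]. *$A$ is perfect if and only if the intersection graph of its columns is perfect and every clique of that graph lies in the support of a row.*

**Theorem 2.2** [4]. *A graph is perfect if and only if it is Berge.*

**Theorem 2.3** (Roussel and Rubio [13]; see [4, 2.1 and 2.2]). *In a Berge graph, let $Y$ be anticonnected. Let $p_1\dots p_t$ be a path of odd length, disjoint from $Y$, with $Y$-complete ends and no $Y$-complete edge. Then:*

(a) *every $Y$-complete node has a neighbour in the interior of the path;*

(b) *if the length is at least five, there are two nonadjacent nodes of $Y$ whose only neighbours in the interior are $p_2$ and $p_{t-1}$, respectively.*

Suppose that, in a Berge graph, a node $x$ outside a hole $K$ is adjacent to both ends of an odd number of edges of $K$. The following two properties are standard.

(B1) The node $x$ has exactly two neighbours $u,v$ on $K$. Otherwise some odd arc between consecutive neighbours forms an odd hole with $x$.

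(B2) No path from $x$ to a node $y$ of $K-\{u,v\}$ has its interior anticomplete to $K-y$. Otherwise two of the three paths from $y$ to $x,u,v$ have equal parity and form an odd hole.

**Definition 2.4.** Let $P$ be a path or a hole, and let $F,F'$ be nodes or node sets outside it. The *attachments* of $F$ are the nodes of $P$ with a neighbour in $F$. An edge of $P$ joining two attachments is an *$F$-edge*, and $e(F)$ is the number of these. A *gap* of $F$ is an arc of length at least two between consecutive attachments. A *link* of $F$ and $F'$ is a minimal arc containing an attachment of each. It is *proper* if its length is positive.

We need a version of the Roussel–Rubio lemma for graphs which are not Berge. The induction is adapted from a known proof of that lemma; see [15].

**Lemma 2.5.** *In a graph without odd antiholes, let $Y$ be anticonnected. Let $P$, disjoint from $Y$, be a hole of length at least five or a path with $Y$-complete ends. Suppose that:*

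(i) *every gap of a node of $Y$ is even;*

(ii) *every link of two nonadjacent nodes of $Y$ is even;*

(iii) *no odd antipath of length at least five with interior in $Y$ joins the ends of an edge of $P$.*

*Then the number $e^*(Y)$ of $Y$-complete edges of $P$ has the parity of the length $|P|$.*

**Proof.** We use induction on $|Y|$. If $Y$ is stable, cut $P$ at the attachments of $Y$. By (i) and (ii), the odd pieces are exactly the edges complete to at least one node of $Y$. Inclusion and exclusion gives $|P|\equiv(2^{|Y|}-2)|P|+e^*(Y)\pmod 2$.

Otherwise let $Q$ be a longest antipath in $Y$, with ends $x,y$ and length $h\ge2$. By maximality, $Y-x$ and $Y-y$ are anticonnected. Say that a node of $P$ has *type $x$* if $x$ is its only nonneighbour in $Y$, and define type $y$ likewise.

Let $h$ be even, and suppose that the lemma fails. By induction there is a $(Y-x)$-complete edge $tc$ with $c$ of type $x$, and a $(Y-y)$-complete edge $c't'$ with $c'$ of type $y$. Nodes of different types are adjacent, since otherwise they close $Q$ to an odd antihole. So $t\,c\,c'\,t'$ is a path and $t,t'$ are $Y$-complete. These four nodes and $Q$ form an odd antihole, a contradiction.

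Let $h$ be odd. No node is complete to the interior of $Q$ and nonadjacent to both $x$ and $y$, since it would close an odd antihole. With the maximality of $Q$, this shows that $Y_0=Y-x-y$ is anticonnected. With (iii), it shows that every $Y_0$-complete edge is complete to $Y-x$ or to $Y-y$. Thus $e^*(Y_0)=e^*(Y-x)+e^*(Y-y)-e^*(Y)$, and induction finishes the proof. ∎

## 3. Shortcuts of a long odd hole

In Sections 3 and 4, $G$ is a graph with no odd antihole and with a fixed proper colouring in $q\ge2$ colours. Its shortest odd hole has length $\ell\ge10^9q^5$. Put

$$L=\lfloor \ell/(10^9q^5)\rfloor,\qquad D=10qL,\qquad W=100D .$$

An odd hole is *nearly shortest* if its length is at most $\ell+D$. Let $C$ be such a hole. Attachments, gaps, links and distances refer to $C$ unless stated otherwise.

A node set is *small* if it has fewer than $\ell$ nodes, so that it induces a Berge graph. In particular, a set is small if it has at most $5D$ nodes outside $C$ and omits at least $10D$ nodes of $C$.

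A node outside $C$ that has attachments is *local* if they lie in an arc of length at most $2W$, and *wide* otherwise. A *rod* is a path outside $C$ with at most $2D$ nodes such that:

- the attachment sets of distinct nodes do not touch;
- no arc of length less than $W$ contains all the attachments.

Thus a wide node is a rod. We call $F$ *admissible* if it is a rod, or a single local node with $e(F)$ odd.

**Lemma 3.1.** *Let $F$ be admissible, with one node chosen as its root. Then $e(F)$ is odd, and there is a map $\sigma_F:V(C)\to\mathbf Z_2$ with two properties. It changes across exactly those edges that are not $F$-edges. At an attachment $c$ it equals the parity of the distance in $F$ from the root to the neighbour of $c$. In particular, all gaps of an admissible node are even.*

**Proof.** Each gap of a rod forms, with a subpath of the rod, a small and hence even hole. So the values prescribed at the attachments extend across the gaps. Since $C$ is odd, $e(F)$ is odd. For a local node the same argument applies to all gaps but the long one, which is even because $|C|$ and $e(F)$ are odd. ∎

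Let $F,F'$ be admissible and anticomplete. The sum $\tau=\sigma_F+\sigma_{F'}$ is constant on each link. Two links that have different values of $\tau$ and do not touch form an odd hole with subpaths of $F$ and $F'$. We call this hole a *crossover*. It is not small. So if $|F|,|F'|\le D$, the two arcs between the links have length at most $4D$. These arcs contain all attachments of $F$ and $F'$.

A *common edge* is an $F$-edge which is also an $F'$-edge.

**Lemma 3.2.** *If $F,F'$ have no common edge and no crossover, then one of them, say $F'$, is* subordinate *to the other. This means that $e(F')=1$ and that $F'$ has at most one further attachment, which lies on an $F$-edge.*

**Proof.** Call the arcs between consecutive links *runs*. The attachments in a run all belong to $F$ or all belong to $F'$. Some run contains an odd number of $F$-edges, so $\tau$ takes both values on links.

Any two links with different values touch. They are therefore joined by a run consisting of a single $F$-edge or $F'$-edge. Hence there are two, three or four links.

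With four links, all runs are such edges, and three of them are, say, $F$-edges. A link between two runs of $F$ is a common attachment. So the middle one of the three edges is common, a contradiction.

With two or three links, there are one or two joining edges and one remaining run, which we may assume belongs to $F$. As $e(F')$ is odd, exactly one joining edge is an $F'$-edge. If there is a third link, it lies between an $F$-edge and the remaining run, and so it is a common attachment on that edge. ∎

A *bridge* is a rod with at most $D$ nodes whose attachments lie in two arcs, each of length at most $2W$, at distance at least $W$. We also require that it is a single node, or that only its ends have attachments, one end in each arc. Take the two arcs minimal. The one containing an odd number of $F$-edges is a *head*, and the other is a *foot*.

**Lemma 3.3.** *The heads of all bridges can be covered by $24q$ arcs of length $30W$.*

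**Proof.** Otherwise there are more than $24q$ bridges whose heads are pairwise at distance at least $10W$. Each foot is closer than $W$ to at most one of these heads. A digraph of outdegree at most one is 3-colourable, so we can keep more than $8q$ bridges with every foot at distance at least $W$ from every head.

Root each bridge at the node attached to its foot. Some three bridges $F_1,F_2,F_3$ agree in the colour of the root, in whether they are single nodes, and in whether $e(F_i)=1$.

These three are pairwise anticomplete. For single nodes this follows from the colouring. Otherwise, two roots are equal or nonadjacent. So if two bridges touch, their union contains a path between their other ends that uses at most one root. This path is a rod with $e$ even, contrary to Lemma 3.1.

No two of them have a crossover, since their attachments occupy three distant places. Neither is subordinate to the other: both would have $e=1$, and the foot of one would meet the head of the other. So any two have a common edge, which lies in their feet, and $\tau=0$ there.

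Number the heads in order along the arc complementary to the feet. The arc between heads $i$ and $j$ is a link of $F_i,F_j$. As there is no crossover, $\sigma_{F_i}=\sigma_{F_j}$ on it. Hence $\sigma_{F_2}=\sigma_{F_3}$ on both sides of the second head. But that head contains an odd number of $F_2$-edges and no $F_3$-edge, a contradiction. ∎

A *region* is an arc $I$ of length $40W$. Let $I^+$ be $I$ extended by $5W$ at each end. Fix a *system* of regions, meaning that the arcs $I^+$ are pairwise more than $30W$ apart and meet no head. A *block* is a set of its regions whose arcs $I^+$ lie in one arc that meets no head.

**Definition 3.4.** The set $X_I$ consists of the nodes $y$ outside $C$ of the following two kinds.

(i) The node $y$ is wide and has a neighbour in $I$.

(ii) The node $y$ has attachments, none in $I$, and ends a path $f_1\dots f_jy$ outside $C$ with $1\le j\le L$. Here $f_1$ is local, its attachments lie in $I$ at distance at least $W$ from the ends of $I$, and $f_2,\dots,f_j$ have no attachments.

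The node $y$ in (i), or the whole path in (ii), is a *rod of $y$ at $I$*; we root it at $y$. The path $f_1\dots f_j$ is a *tail*. The *side* $S_I$ is the union of $I^+$ and all tails at $I$. A *member* is a node of some $X_I$. We have the following properties.

(R1) Members are admissible, the attachments of a local member span a head, and $e(f_1)$ is even. Indeed, if $y$ in (ii) is local, its rod is a bridge whose head cannot lie in $I$. In particular, tails contain no members, and $\sigma_F=\sigma_y$ outside $I$ for a rod $F$ of $y$ at $I$.

(R2) Distinct sides are anticomplete. Otherwise two tails would contain a bridge with its head in a region.

(R3) A member with a neighbour in $I$, or in a tail at $I$, belongs to $X_I$.

**Lemma 3.5.** *Let $F,F'$ be anticomplete, each a member or a rod of a member. Then they have no crossover. If their roots have a common edge, then $\tau=0$ on all links.*

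**Proof.** Suppose that $C'$ is a crossover. Each of the two arcs between its links contains an odd number of $F$-edges or an odd number of $F'$-edges. A rod of a member, or a wide node, with all attachments in these two arcs is a bridge. Together with (R1), this shows that both arcs meet heads.

So $F,F'$ are single members $x,y$ with no neighbour within distance $4W$ of a region. Then $|C'|\le|C|$, and $x$ has a tail. Follow it from $f_1$ to the first node adjacent to $x$ or $y$. This is a rod for $C'$ with $e$ even, contrary to Lemma 3.1.

If $tt'$ is a common edge, a link with $\tau=1$ must touch both links $t$ and $t'$. It is then $C-\{t,t'\}$, which gives $e(F)=2$, a contradiction. ∎

A *bad pair* consists of two nonadjacent members without a common edge. We say that $y$ *beats* $x$ at $I$ if $x$ has no neighbour in $I$ and some rod of $y$ at $I$ is anticomplete to $x$.

**Lemma 3.6.** *Let $x,y$ be a bad pair.*

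(a) *If $y$ beats $x$ at $I$, then $x$ is subordinate to $y$ and beats $y$ at no other region.*

(b) *The pair can be named so that $x$ is subordinate to $y$, and $y$ beats $x$ wherever $x$ beats $y$.*

(c) *Let it be so named, and let $I$ lie between $I'$ and $I''$ in a block. If $x$ and $y$ both have neighbours in $S_I$, then $y$ does not have neighbours in both $S_{I'}$ and $S_{I''}$.*

**Proof.** (a) A subordinate rod of a member is a bridge with its edge in a head. So any attachment it has in a region is a common attachment. Hence the rod of $y$ is not subordinate to $x$, and Lemma 3.2 shows that $x$ is subordinate to that rod, and thus to $y$. If $x$ beat $y$ elsewhere, we would have two anticomplete rods with no common edge, neither subordinate to the other.

(b) By Lemma 3.2 we may assume that $x$ is subordinate to $y$. If the second condition fails, then by (a) $y$ is subordinate to $x$ and beats $x$ nowhere. Exchange the names.

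(c) Suppose that it does. The $x$-edge $uv$ lies in a head, and hence outside the block.

If $y$ has no neighbour in $I'^+$, it has a tail at $I'$. We may then assume that $x$ has no neighbour in $I'$, and none on this tail except perhaps its last node. For otherwise $x$ beats $y$ at $I'$, so $y$ beats $x$ there, and this supplies such a tail. The same applies to $I''$.

Walk along $C$ from $uv$ in both directions, and pass to $y$ as soon as possible, either directly or through one of these tails. This gives a hole $K$ on which $uv$ is the only $x$-edge. There is a path from $x$ to $y$ through $S_I$ using at most two tails, and its interior is anticomplete to $K-y$. Its union with $K$ is small, contrary to (B1) and (B2). ∎

Call $I$ *bad* if $X_I$ contains a bad pair.

**Lemma 3.7.** *Every bad pair lies in a single set $X_I$. A block has at most $6q$ bad regions.*

**Proof.** If $x\in X_I\setminus X_{I'}$ and $y\in X_{I'}\setminus X_I$ form a bad pair, then by (R3) each beats the other. This contradicts Lemma 3.6(a).

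Suppose that a block has more than $6q$ bad regions. Name a bad pair in each as in Lemma 3.6(b). By (c), there is an orientation of the block and four regions $I_1,\dots,I_4$ in order, with pairs $x_i,y_i$, such that the $y_i$ have one colour and $y_i$ has no neighbour in an earlier side. Write $I,x,y$ for $I_1,x_1,y_1$.

Suppose that $w\in\{x,y\}$ forms a bad pair with $y_i$, where $i\ge2$. Then $w$ beats $y_i$ at $I$. So $y_i$ is subordinate to $w$ and beats it nowhere. In particular $w$ has a neighbour in $S_{I_i}$, and by (c) it has none in a later side. Thus each $w$ excludes at most one index $i$.

We obtain $z\in\{y_2,y_3,y_4\}$ with no neighbour in $S_I$ which is nonadjacent to $y$ and has a common edge with it. Moreover, $z$ is adjacent to $x$ or has a common edge with it. Lemma 3.5, applied to $z$ and a rod of $w$ at $I$, gives the following.

(∗) If $w\in\{x,y\}$ is nonadjacent to $z$, then $\sigma_w(c)=0$ at the first neighbour $c$ of $z$ met on leaving $I$ in either direction.

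Let $uv$ be the $x$-edge, with $\sigma_y(u)=0$ and $\sigma_y(v)=1$. Let $\Lambda_u,\Lambda_v$ be the arcs leading from $u,v$, away from this edge, to the first neighbour of $y$. Then $\Lambda_u$ is even and has $\sigma_x=\sigma_y$, while $\Lambda_v$ is odd and has $\sigma_x\ne\sigma_y$.

Let $R$ be a path from $x$ to $y$ with interior in $I$ and at most two tails at $I$. Every path from $x$ to $y$ with interior in $(C-I^+)\cup\{z\}$ forms a small hole with $R$, and so has the parity of $R$.

*Case 1: $z$ is nonadjacent to $x$.* Then $z$ is adjacent to $u$ and $v$. Let $c$ be a common attachment of $y$ and $z$. One of $xuy$, $xcy$, $xuzcy$ is a path, so $R$ is even. Hence $\Lambda_v$ meets $I^+$. At the last neighbour of $z$ on $\Lambda_v$ before $I^+$, (∗) gives $\sigma_x=\sigma_y=0$, a contradiction.

*Case 2: $z$ is adjacent to $x$.* Some end $c$ of the common edge of $y,z$ is nonadjacent to $x$. The path $xzcy$ shows that $R$ is odd. Hence $\Lambda_u$ meets $I^+$, and a third attachment of $x$, if there is one, lies in $I^+$. Let $F$ be a rod of $x$ at $I$.

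Suppose that $z$ has a neighbour on $\Lambda_u-u$ before $I^+$. At the last one, $c$, we have $\sigma_x(c)=\sigma_y(c)=0$. The path from $c$ onwards along $C$, and then through $F$ to $x$, is therefore odd. With $z$ it forms a small odd hole, which is impossible.

So there is no such neighbour. By (∗), if $z$ is adjacent to $v$ then it is adjacent to $u$. Let $K$ be the hole formed by $F$ and its gap starting at $v$. Then $K$ has exactly $e(z)$ $z$-edges, with $xv$ taking the place of $uv$. By (B1), the only neighbours of $z$ on $K$ are $x$ and $v$. So $uv$ is the only $z$-edge of $C$. It is not a $y$-edge, a contradiction. ∎

**Lemma 3.8.** *For each region $I$, let $p_I$ be its midpoint and let $p_I'$ be a node of $I$ at distance $10W$ from $p_I$. For all regions but at most one, the distance from $p_I$ to $p_I'$ in $G-X_I$ exceeds $L$.*

**Proof.** Suppose that they are joined in $G-X_I$ by a path of length at most $L$. Regard a node of $C$ as its own only attachment. Let $g$ be the first node of the path with an attachment at distance at least $10W$ from $p_I$, and let $Q_I$ be the segment ending at $g$.

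The node $g$ has an attachment in $I$, for otherwise it would belong to $X_I$ by Definition 3.4(ii). By 3.4(i), no node of $Q_I$ is wide. So all attachments of $Q_I$ lie in the interior of $I^+$.

Replace $I^+$ by a shortest path between its ends in $I^+\cup Q_I$. This shortens $C$ by more than $D$, so it changes the parity. For two such regions, $Q_I$ and $Q_{I'}$ are anticomplete as in (R2). Making both replacements gives an odd hole shorter than $\ell$, a contradiction. ∎

## 4. Common neighbours

We may have to change the hole slightly before proceeding.

**Lemma 4.1.** *For every nearly shortest odd hole $C_0$ there is a nearly shortest odd hole $C$ with a system of at least $q+2$ regions, all of them arcs of $C_0$, such that $X=\bigcup X_I$ satisfies:*

(a) *every link of two nonadjacent nodes of $X$ is even;*

(b) *every proper link of two nodes in different anticomponents of $X$ is odd.*

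**Proof.** Orient $C_0$ and choose $300q^4$ regions at mutual distance at least $100W$. We proceed in stages.

At each stage, discard the regions for which $I^+$ meets one of the arcs of Lemma 3.3. The rest form at most $24q$ blocks; discard their bad regions. At most $156q^2$ regions are lost, and (a) now holds by Lemmas 3.5 and 3.7.

Call two adjacent members *staggered* if they have an even proper link. If (b) fails, choose a staggered pair $x,y$ from different anticomponents whose even link $\Lambda$ is shortest. Then $C'=\Lambda\cup\{x,y\}$ is an odd hole. Name its nodes so that it reads $\dots,a,x,y,b,\dots$ in the given orientation.

The arc of $C$ from $a$ to $b$ contains all attachments of $x$ and $y$, and its length is odd and between $3$ and $D+3$. So $x,y$ are local, this arc misses every $I^+$, and $|C'|\le|C|$. The next stage uses $C'$.

*Every local member $w$ of the next stage is adjacent to $x$ or $y$. If $w$ has a neighbour on $C$, it is also a member of the present stage.* To see this, follow a rod of $w$ at $I$ from $f_1$ to the first node $g$ with a neighbour in $C-I$. If there is no such node, $w$ is attached to $C'$ only at $x,y$. Otherwise $g$ is a present member. It is adjacent to $x$ or $y$, since these lie in different anticomponents. Hence $g=w$.

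Now let $x',y'$ be staggered at the next stage, with corresponding $\Lambda',a',b'$. Both have a neighbour in $\{x,y\}$, so the arc of $C'$ from $a'$ to $b'$ contains $x$ and $y$. If $a'=x$, then $\Lambda'-x$ is an odd link on $C$ of the nonadjacent members $x,y'$, contrary to (a). Similarly $b'\neq y$.

Thus $\Lambda'\subseteq\Lambda$, and $x',y'$ are already staggered at the present stage. If $\Lambda'=\Lambda$, then $x'$ is adjacent to $x$, because $C'$ has an $x'$-edge.

It follows that the ordered pair of colours of $(x,y)$ is never chosen again. A later pair with these colours would be staggered now, and would lie in different anticomponents. Minimality would give it the link $\Lambda$, and then two nodes of one colour would be adjacent. So there are at most $q^2+1$ stages, and at least $q+2$ regions survive. ∎

Fix $C$ and $X$ as in Lemma 4.1.

**Lemma 4.2.** *No odd antipath of length at least five with interior in $X$ joins the ends of an edge of $C$.*

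**Proof.** Let $c\,x_0\dots x_h\,c'$ be a shortest such antipath. Put $Q=\{x_0,\dots,x_h\}$, $x=x_0$, $y=x_h$ and $Q_0=Q-x-y$. Note that $|Q|\le2q$. A node outside $Q$ has *type $x$* if $x$ is its only nonneighbour in $Q$, and type $y$ is defined likewise. A *switch* is an edge of $G$ whose ends have different types, such as $cc'$. Theorem 2.3(b), applied in the complement, gives the following.

(∗∗) Let $\Phi$ be connected, disjoint from $Q$ and anticomplete to a switch, and let the union of the three be small. If every node of $Q-x_1$ has a neighbour in $\Phi$, then $\Phi$ contains a switch.

Let $J$ be the arc of length $W$ centred at $c$. Let $\Phi_0$ consist of $C-J$ and one tail for each node of $Q$ that has no neighbour in $C-J$. Such nodes are local, so by (R1) these tails are anticomplete to $J$. By (∗∗), $\Phi_0$ contains a switch.

Again by (∗∗), a $Q$-complete node touches every switch. So there is none in $C\cup\Phi_0$. As there is no odd antihole, every $Q_0$-complete node of $C\cup\Phi_0$ has a type.

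By the minimality of $h$, Lemma 2.5 applies to $Q-x$, $Q-y$ and $Q_0$ on $C$. The number of switches on $C$ is $e^*(Q_0)-e^*(Q-x)-e^*(Q-y)$, which is odd. But the type changes an even number of times around $C$. So some arc $\Pi$ of length at least two has ends of different types and no typed interior node.

If $\Pi$ omits fewer than $W/4$ nodes of $C$, its interior contains $C-J$. Then one of the chosen tails contains a typed node. In that case replace $\Pi$ by the path from the first typed node of this tail, back through the tail and along $\Pi$, to the end of $\Pi$ of the other type.

In either case, all sets used below are small. Also, no typed node of $C$ outside $\Pi$ has a neighbour in its interior. By (∗∗), an end $p$ of $\Pi$ touches $cc'$. By symmetry, let $p$ have type $x$. There are two possibilities.

*The node $p$ lies on a switch $pp'$ of $C$.* Theorem 2.3(a), applied to $Q_0$ and the node $p'$, shows that $\Pi$ is even. So $p'\Pi$ is an odd path with $(Q-y)$-complete ends and no $(Q-y)$-complete edge. But $C$ has a $(Q-y)$-complete edge, and one of its ends has no neighbour in the interior of this path. This contradicts Theorem 2.3(a).

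*The nodes $c',c,p$ are consecutive on $C$.* Let $t$ be the first neighbour of $x$ on $\Pi$. The hole $c'c\,p\dots t\,x$ is even, so the path $p\dots t\,x$ is odd. Its ends and $c$ are complete to the anticonnected set $B=Q-x_0-x_1$. By Theorem 2.3(a), its interior contains a $B$-complete node. Now (∗∗) applies to this interior, which contains no switch. This is again a contradiction. ∎

**Definition 4.3.** A set $X$ disjoint from an odd hole $C$ is *anchored* on $C$ if every anticomponent $Y$ of $X$ has an odd number of $Y$-complete edges on $C$, and for any two anticomponents some node of $C$ is complete to both.

**Theorem 4.4.** *For every nearly shortest odd hole $C_0$ there are an anchored set $X$, nodes $p,p'\notin X$, and a set $H$ of at most $q$ nodes, such that:*

(a) *the distance from $p$ to $p'$ in $G-X$ exceeds $L$;*

(b) *every node of $X$ has a neighbour in $H$;*

(c) *some arc of $C_0$ from $p$ to $p'$ is anticomplete to $H$.*

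**Proof.** Take $C$ and $X$ as above. By Lemmas 3.1, 4.1(a) and 4.2, Lemma 2.5 applies to each anticomponent. This gives the first condition of Definition 4.3.

Suppose that no node of $C$ is complete to both of two anticomponents $Y,Y'$. Cut $C$ at the nodes complete to one of them. By Lemma 2.5, a piece with ends of the same kind is even or is a complete edge, and $e^*(Y)+e^*(Y')$ is even. The number of other pieces is even too. So we have a contradiction if every piece $\Pi$ from a $Y$-complete node $t$ to a $Y'$-complete node $t'$ is odd.

To prove this, let $y\in Y$ be nonadjacent to $t'$, and let $c$ be its last neighbour on $\Pi$. Lemma 2.5 applies to $Y'$ and the path $yc\dots t'$, with (i) supplied by Lemma 4.1(b). So the arc $c\dots t'$ is odd.

As in the proof of [4, 2.9], add to $G[\Pi\cup Y]$ a new node $\beta$ adjacent to $Y\cup\{t'\}$. We have just checked (i) for $Y$ and the path $\Pi\beta$, and (ii) and (iii) are inherited.

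The new graph has no odd antihole. Such an antihole would give an odd antipath with interior in $Y\cup\{t'\}$ between two adjacent nodes of $\Pi-t'$. These two nodes are also joined by an antipath with interior in $Y'$, which is even by Lemmas 4.1(a) and 4.2. The union would be an odd antihole of $G$.

So Lemma 2.5 shows that $\Pi\beta$ is even, and $\Pi$ is odd. Thus $X$ is anchored.

For each anticomponent, put into $H$ one node of $C$ complete to it. Choose a region $I$ which is not the exception of Lemma 3.8 and has $I^+\cap H=\emptyset$. Take $p=p_I$ and $p'=p'_I$. ∎

## 5. Simultaneous cuts

We have to separate distant pairs in many graphs $G-X$ by deleting one set of small weight. We first sort the sets $X$ into classes in which any two differ only locally. A related non-crossing property of star cutsets is used in [1].

**Definition 5.1.** Consider sets $X_1,\dots,X_N$ and nodes $o_i\notin X_i$, and write $G_i=G-X_i$. The family is *coherent* if any two nonadjacent nodes of $X_i$ have a common neighbour in $G_i$, and every pair $i\ne j$ satisfies one of the following:

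(i) $X_j\setminus X_i$ has diameter at most two in $G_i$, and $X_i\setminus X_j$ has diameter at most two in $G_j$;

(ii) $X_j\setminus X_i$ lies within distance two of $o_i$ in $G_i$, or the same holds with $i,j$ exchanged.

**Lemma 5.2.** *Every family of anchored sets in a $q$-coloured graph splits into at most $q(q+1)^2$ coherent families.*

**Proof.** Let $X$ be anchored on $C$, and call its anticomponents *parts*. For a part $Y$, let $U(Y)$ be the set of $Y$-complete nodes of $C$. Those sets $U(Y)$ that are single edges meet pairwise, so they have a common node $o$. If there are none, take any $o\in C$.

Let $s\ge0$ be least such that some $u\in C$ is complete to all parts of clique number greater than $s$. Label $X$ by the colour of $u$, by $s$, and by

$$\varphi=\sum_Y\max(\omega(Y)-s,0)\le q .$$

Let $X,X'$ have the same label, and suppose that $X\setminus X'$ has diameter greater than two in $G-X'$. Then $X\setminus X'$ lies in one part $Y$, and $U(Y)\subseteq X'$. Each other part of $X$ lies within a part of $X'$.

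Suppose first that $U(Y)$ meets two parts of $X'$. Then it is not anticonnected. Since it contains an odd number of edges of $C$, it is a single edge. So $X'\setminus X$ contains $o$ and meets two parts of $X'$, and (ii) holds.

It remains to exclude that $U(Y)$ lies in one part $Y'$ of $X'$. Note that if another part $Y_1$ of $X$ lies in $Y'$, then $\omega(Y')>\omega(Y_1)$, because $U(Y)$ contains a $Y_1$-complete node.

If $\omega(Y)>s$, then $u\in Y'$. The node $u'$ chosen for $X'$ has the colour of $u$, so it is not $Y'$-complete, and $\omega(Y')\le s$. By the minimality of $s$, there is a part $Y_1$ of clique number $s$ to which $u$ is not complete. Then $Y_1\subseteq Y'$, which gives $\omega(Y')>s$, a contradiction.

If $\omega(Y)\le s$, then $Y$ contributes nothing to $\varphi$. A node of $U(Y)$ has a nonneighbour in some part $Y_1$ with $\omega(Y_1)\ge s$, and so $Y_1\subseteq Y'$. Each part of $X'$ contributes to $\varphi$ at least as much as the parts of $X$ inside it together. The part $Y'$ contributes strictly more, whether it contains $Y_1$ alone or further parts as well. So the labels differ, a contradiction. ∎

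We use the usual ball-growing argument [2, 9]. Suppose that the total weight of a graph on at most $n$ nodes is at most $2n$ times the least node weight, and let $r\ge\log n$. Around any node, some ball of radius less than $r$ has outer boundary of weight $O(\log n/r)$ times its own weight. Repeating this, we can delete a fraction $O(\log n/r)$ of the weight so that all components have radius at most $r$.

**Lemma 5.3.** *Let $X_1,\dots,X_N$ be coherent in a graph with $n$ nodes and weights $w\ge0$, and let $L\ge1$. There is a set $Z$ with*

$$w(Z)=O(\log^2n\,\log^4N/L)\,w(V)$$

*which, for every $i$, meets every path of $G_i$ whose ends are more than $L$ apart in $G_i$.*

**Proof.** Add the average weight to each node, so that ball growing applies. It suffices to deal with half of the indices at cost $O(\log^2n\log^3N/L)\,w(V)$, and then to repeat.

Let $r_0$ be a large integer multiple of $\lceil\log^2N\rceil$. Let $r$ be the integer part of a small constant times $L/\log^3N$, and put $\rho=(2r+3)r_0+2$. We may assume that $r\ge4\log n$, since otherwise $Z=V$ will do.

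Say that $i,j$ *cross* if a path of length at most $2r+1$ in $G-(X_i\cap X_j)$ joins $X_i\setminus X_j$ to $X_j\setminus X_i$. We shall *mark* some nodes for each $i$, beginning with $o_i$. A pair is *resolved* if $X_j\setminus X_i$ lies within distance $\rho+2$ in $G_i$ of a node marked for $i$, or the same holds with $i,j$ exchanged.

*Step 1: we keep half of the indices, with $O(\log N)$ marks each, so that all crossing pairs are resolved.*

Start with all indices in one group. Given a group with at least two indices, let $G^\circ$ be $G$ minus the intersection of its sets $X_i$. A *probe* is a connected induced subgraph of $G^\circ$ of radius at most $\rho$.

Suppose that some probe meets at least a third of the sets of the group, but not all of them. Split the group accordingly, and mark the centre of the probe for those indices whose sets miss it. By coherence, every pair just separated is resolved. An index that receives a mark passes to a group at most two thirds as large.

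Otherwise every probe meets fewer than a third of the sets. This holds for a single node, since no node of $G^\circ$ lies in all the sets. It follows for any probe by adding its nodes one at a time in breadth-first order.

In this case consider the crossing graph of the group. Each set $X_i\cap V(G^\circ)$ has diameter at most two in $G^\circ$. So the sets in a nontrivial connected subgraph of radius at most $r_0$ all meet one probe. By ball growing, discard a fraction $O(\log N/r_0)$ of the group so that all components have radius at most $r_0$. These components are the new groups. Each is at most half as large as the old one, and no crossing pair is separated.

Continue until all groups are singletons. An index takes part in at most $\log N$ operations of the second kind, so at most half of the indices are discarded.

*Step 2: construction of $Z$.*

For a surviving $i$, let $F_i$ be the set of nodes of $G_i$ at distance more than $\rho+2r+2$ in $G_i$ from all its marks. Call a path in $F_i\setminus Z$ *live* for $i$ if its ends are more than $2r$ apart in $G_i$. Let $U$ be the union of all live paths. We start with $Z=\emptyset$; as $Z$ grows, $U$ shrinks.

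We claim that no component of $G[U]$ has radius at most $r$. Suppose that $T$ is a spanning tree of radius at most $r$ of a component. For $v\in T$, choose $i$ such that $v$ lies on a path live for $i$, and let $T_v$ be the component of $T-X_i$ containing $v$. Take $v$ with $T_v$ largest.

If $T_v=T$, then the live path through $v$ has its ends within distance $2r$ in $G_i$, which is false. So $T_v$ has a neighbour $v'\in X_i$ in $T$. Let $j$ be the index chosen for $v'$. By maximality, $T_v$ contains a node $v''\in X_j$. Hence $i,j$ cross. But $v'\in F_j$, and $v''$ is within distance $2r$ of $F_i$ in $G_i$. So the pair is not resolved, and the claim follows.

While $U\neq\emptyset$, a component of $G[U]$ therefore contains two disjoint balls of radius $\lfloor r/2\rfloor$. Apply ball growing inside the one with fewer nodes. Add the boundary to $Z$, and charge its weight to the enclosed nodes. The component of a charged node at least halves, so each node is charged at most $\log n$ times. At the end there is no live path, and $w(Z)=O(\log^2n/r)\,w(V)$.

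Finally, take a path of $G_i$ whose ends $p,p'$ are more than $L$ apart. Outside $F_i$, the finite distances from $p$ lie in $O(\log N)$ intervals of length $O(\rho)$. By the choice of $r$, some $2r+2$ consecutive integers in $[0,L]$ avoid these intervals. The path has a subpath in $F_i$ running through these distances. This subpath is not live, so it meets $Z$. ∎

## 6. Locally perfect zero–one matrices

**Lemma 6.1.** *Let $G$ be a $q$-colourable graph on at most $n$ nodes with no odd antihole and no odd hole of length at most $k$. For all weights $w\ge0$ there is a set $Z$ with $G-Z$ perfect and $w(Z)=O(q^{16}\log^6n/k)\,w(V)$.*

**Proof.** We may assume that $q\ge2$ and $k\ge10^9q^5$, and that $G$ has an odd hole. Define $\ell,L,D$ as in Section 3. Apply Theorem 4.4 to every nearly shortest odd hole, and keep just one set $X$ for each triple $(H,p,p')$ that occurs. The number $N$ of sets kept satisfies $\log N=O(q\log n)$.

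Every hole with the triple $(H,p,p')$ contains an arc from $p$ to $p'$ that is anticomplete to $H$. This arc avoids the set $X$ that we kept, and its ends are more than $L$ apart in $G-X$. By Lemmas 5.2 and 5.3, all nearly shortest odd holes are therefore met by a set of weight

$$O(q^3\log^2n\,(q\log n)^4/L)\,w(V)=O(q^{12}\log^6n/\ell)\,w(V).$$

Delete this set and repeat. Each round multiplies $\ell$ by at least $1+\Omega(q^{-4})$, so the sum of $1/\ell$ over all rounds is $O(q^4/k)$. The final graph is perfect by Theorem 2.2. ∎

**Theorem 6.2.** *Let $G$ have $n$ nodes, clique number at most $\omega$, no odd antihole and no odd hole of length at most $k$. For all weights $w\ge0$ there is a set $Z$ such that $G-Z$ is perfect and*

$$w(Z)=O(\omega^{16}\log^{22}n/k)\,w(V).$$

**Proof.** Put $h=\lfloor\log_2n\rfloor+1$ and $q=\omega h+1$. We may assume that the fraction deleted in Lemma 6.1 for this $q$ is at most $1/2$, since otherwise $Z=V$ will do. It suffices to show that $G$ is $q$-colourable.

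If it is not, take a minimal induced subgraph that is not $(q-1)$-colourable. This subgraph is $q$-colourable. By Lemma 6.1, each of its induced subgraphs has a perfect induced subgraph on at least half of its nodes. So it is covered by $h$ perfect induced subgraphs, and can be coloured with $\omega h=q-1$ colours. This is a contradiction. ∎

Random sampling, as in [12], now removes the dependence on the clique number.

**Theorem 6.3.** *There is an absolute constant $K$ with the following property. Let $0<\varepsilon<1$, and let $A$ be a zero–one matrix with $m$ rows and no zero column. Suppose that $A$ is $k$-locally perfect, where*

$$k\ge K\varepsilon^{-33}\log^{38}(m/\varepsilon).$$

*Then, for every $c$, the optimum of* (P) *is at least $1-\varepsilon$ times the optimum of* (LP).

**Proof.** We may assume that $c\ge0$. Let $x$ be a basic optimal solution of (LP). It has at most $m$ positive components. Put $\delta=\varepsilon/3$ and $t=\lceil12\delta^{-2}\ln(m/\delta)\rceil$.

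Let $\xi_j$ be independent Poisson variables with means $tx_j$. Call $\xi$ *overloaded* if some component of $A\xi$ exceeds $(1+\delta)t$. Each component of $A\xi$ is Poisson with mean at most $t$. By the Chernoff bound, for each unit vector $e_j$ the vector $\xi+e_j$ is overloaded with probability at most $m\exp(-\delta^2t/12)\le\delta$. Hence

$$\mathbf E[\xi_j;\ \xi\text{ overloaded}]=tx_j\Pr[\xi+e_j\text{ overloaded}]\le\delta tx_j .$$

So there is an outcome $\xi$ which is not overloaded and has $c\xi\ge(1-\delta)t\,cx$.

Let $G$ be the intersection graph of the columns with $\xi_j>0$. It has at most $m$ nodes, and we may assume that $k\ge4t+1$. By Theorem 2.1, every clique of $G$ with at most $k$ nodes lies in a row. Since $\xi$ is not overloaded, $\omega(G)\le2t$, and so every clique lies in a row.

All induced subgraphs of $G$ on at most $k$ nodes are perfect. Thus $G$ has no odd hole of length at most $k$. It has no odd antihole either, since one would have at most $4t+1$ nodes.

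Apply Theorem 6.2 with weights $c_j\xi_j$. For $K$ large enough, we obtain a perfect graph $G-Z$ of weight at least $(1-\delta)c\xi$. The restriction of $\xi/((1+\delta)t)$ to $G-Z$ satisfies all clique inequalities. By Theorem 2.1 it is a convex combination of stable sets, which are feasible for (P). One of them has value at least

$$\frac{(1-\delta)^2}{1+\delta}\,cx\ge(1-\varepsilon)\,cx.\qquad∎$$

An $m\times j$ matrix has Padberg's *property $\pi_{\beta,j}$* if it contains a nonsingular $j\times j$ submatrix with all row and column sums $\beta$, and every other row repeats a row of this submatrix or has sum less than $\beta$. By [11, Theorem 3.16], every imperfect matrix has a column submatrix with this property for some $\beta\ge2$ and $j\ge3$. We obtain the following.

**Corollary 6.4.** *Let $A$ have $m$ rows and no zero column. If, for some $c$, the optimum of* (P) *is less than $1-\varepsilon$ times that of* (LP)*, then $A$ has an $m\times j$ submatrix with property $\pi_{\beta,j}$, where $\beta\ge2$ and $3\le j=O(\varepsilon^{-33}\log^{38}(m/\varepsilon))$.*

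Two examples show that both parameters are needed.

**Example 6.5.** The edge–node matrix of an odd cycle of length $j$ is $(j-1)$-locally perfect. For $c=\mathbf 1$ the ratio of the two optima is $1-1/j$. So $k$ must be at least of order $1/\varepsilon$.

**Example 6.6.** For every $\eta>0$, the random construction of Erdős [7] gives graphs on $n$ nodes, none isolated, with girth at least a positive constant (depending on $\eta$) times $\log n$ and no stable set of $\eta n$ nodes. Their edge–node matrices are $k$-locally perfect for every $k$ below the girth, while the ratio of the optima is at most $2\eta$. So $k$ must be at least of order $\log m$ even to keep the gap bounded.

**Remark 6.7.** We have not tried to optimize the exponents. We also do not know whether $\log m$ can be replaced by $\log n$ in Theorem 6.3, or whether Theorem 6.2 holds without its dependence on $\omega$. The first question concerns only matrices with superpolynomially many rows.
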